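\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{The Adaptive Search and Rescue Game on a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the continuous search and rescue game, $k$ targets are hidden on a rooted network of unit length. A Searcher, who survives a search of length $t$ with probability $p^t$, tries to find them all. Lidbetter and Xie solved the game on a circle for an adaptive Searcher, showing that evenly spaced targets are optimal. We study the adaptive game on general networks and find that the circle is exceptional. If the network has no bridges and its root has degree at least three, we determine the value for every $k$, provided $p$ exceeds a threshold $p_0<1$ that depends only on the network. The value is $k\int_0^1 t^{k-1}p^t\,dt$, and the unique optimal Hider strategy places the targets independently and uniformly. On all other networks this strategy is never optimal. Nevertheless, for each fixed $p$ and every bridgeless network except the circle, the same formula gives the value up to an error that is exponentially small in $k$. The error has order $1/k^2$ on the circle and order $1/k$ on a network with a bridge.
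\end{abstract}

\section{Introduction}

The \emph{search and rescue game} of \cite{L20} describes a search that is itself dangerous. A Hider places some targets, and a Searcher tries to find all of them before an accident ends her search. On a network she uses an \emph{expanding search} \citep{AL13}: the searched region grows from a root and stays connected, and she may cross it again without risk. She is \emph{adaptive} if she may change her plan whenever she finds a target.

\cite{L20} solved the game without a network, and on trees for one target. \cite{LX22} moved beyond trees by studying cycles. They also introduced the continuous model used here, in which the network has length $1$ and a search of length $t$ is survived with probability $p^t$. On a circle, the adaptive game with $k$ targets has value $p^{k/(k+1)}$, and the Hider does not need to randomize.

Their Searcher strategy comes from \cite{L13}, who used it to minimize the expected search time, and it is available on every network without bridges. The Hider, for his part, can always place the targets independently and uniformly. The value $V$ on a bridgeless network therefore satisfies
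\begin{equation}\label{eq:known}
p^{k/(k+1)}\ \le\ V\ \le\ U\equiv k\int_0^1t^{k-1}p^t\,dt .
\end{equation}
The Hider guarantees the upper bound even against a Searcher whose search need not be connected. So if $V=U$, the network costs the Searcher nothing.

We show that it is the upper bound that describes bridgeless networks in general. If the root has degree at least three, then $V=U$ for every $k$ whenever $p\ge p_0$, where $p_0<1$ depends only on the network. The conditions on bridges and on the root are both necessary, and so is some restriction on $p$. For any fixed $p$, the difference $U-V$ is exponentially small in $k$ on every bridgeless network other than the circle.

The difficulty is that every search has expected payoff $U$ against uniform hiding. To guarantee $U$, the Searcher must obtain exactly the same payoff against almost all placements, whether the targets are evenly spaced or tightly clustered. We start from a version of the strategy of \cite{L13}, which equalizes the expected search time. We then split the error caused by the curvature of $p^t$ into one term for each target, using the resampling decomposition familiar from \cite{H48} and \cite{ES81}. The Searcher cancels a target's term on those occasions when it is the last target missing. To give her enough freedom to do this for all $k$ at once, we have her hold back a short segment of a second arc.

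The game belongs to the theory of search games, for which see \cite{AG03}. For one target and the expected search time, \cite{AL13} solved the expanding search game on trees and on bridgeless networks, and \cite{AL19} gave approximate solutions on general networks. The search and rescue game has been extended to partial orders and correlated risks by \cite{BF23}, and to quiz show games by \cite{YLB26}.

Section~\ref{sec:prelim} defines the game and collects some basic facts. Section~\ref{sec:main} contains the main theorem and its proof. Section~\ref{sec:fail} shows when uniform hiding is not optimal and determines the size of $U-V$ on the remaining networks. Section~\ref{sec:conc} lists some open problems.

\section{Preliminaries}\label{sec:prelim}

A \emph{network} $Q$ is a finite connected multigraph, possibly with loops, whose arcs have positive lengths summing to $1$. It has a root vertex $O$, and $\lambda$ denotes length. A \emph{bridge} is an arc whose removal disconnects the graph.

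An expanding search is an increasing family of connected sets $S(t)\subseteq Q$, $0\le t\le1$, with $S(0)=\{O\}$ and $\lambda(S(t))=t$. The Hider chooses a set $H$ of $k$ points. The Searcher knows $k$. She follows a \emph{plan}, which is an expanding search, and after each discovery she may replace the rest of the plan by one that depends measurably on the history. Both players may randomize.

If the last target is found at time $T$, the payoff to the Searcher is $p^T$, where $0<p<1$. We write
\[
\theta=\log(1/p),\qquad L=1-T,
\]
so that $L$ is the length left unsearched and the payoff is $pe^{\theta L}$. We prove each lower bound on $V$ by giving Searcher strategies and each upper bound by giving a Hider strategy. All our bounds therefore apply to both the lower and the upper value of the game, and we need no minimax theorem.

The \emph{uniform strategy} places the targets independently according to $\lambda$.

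\begin{lemma}\label{lem:uniform}
Against the uniform strategy, every Searcher strategy has $\Pr(L>s)=(1-s)^k$ and expected payoff $U$. In particular, $V\le U$.
\end{lemma}

\begin{proof}
Given the history at any time, the missing targets are independent and uniform on the unsearched set. Hence the discovery times are distributed as the order statistics of $k$ independent uniform points of $[0,1]$.
\end{proof}

We write $L^*$ for a random variable with this distribution. The next lemma allows us to ignore placements that form a null set.

\begin{lemma}\label{lem:ae}
Let $v$ be a continuous symmetric function on $Q^k$. Suppose some Searcher strategy has expected payoff at least $v(H)$ for almost every $H$. Then, for each $\varepsilon>0$, some strategy has expected payoff at least $v(H)-\varepsilon$ for every $H\in Q^k$.
\end{lemma}

\begin{proof}
The Searcher simulates the given strategy, while actually searching the $r$-neighborhood of the simulated set. On finding a real target, she places an imaginary one uniformly within distance $r$ of it. The simulation is run against the imaginary targets. This is possible because a real target is found no later than its imaginary copy.

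The imaginary placement has a density and is within distance $r$ of $H$ in each coordinate. If $Q$ has $M$ arcs, taking the neighborhood of a connected set adds at most $2Mr$ to its length. So the payoff is at least $p^{2Mr}$ times the simulated payoff, and it suffices to take $r$ small.
\end{proof}

We will use the reversible searches of \cite{AL13} in a slightly extended form. A \emph{block} consists of one or two directed arcs. A sequence of blocks, with no arc repeated, is \emph{reversible} if the tail of each arc is $O$ or lies on an earlier block, and the head of each arc is $O$ or lies on a later block. Such a sequence can be searched forwards or backwards from $O$. In either direction, the two arcs of a block may be interleaved in any way.

\begin{lemma}\label{lem:ears}
If $Q$ has no bridges, every reversible sequence, including the empty one, can be extended to a reversible sequence containing all the arcs, by inserting blocks of one arc.
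\end{lemma}

\begin{proof}
Call a vertex covered if it is $O$ or lies on the sequence. Each covered vertex $u\ne O$ has a slot between two consecutive blocks such that $u$ lies on a block before the slot and on a block after it. Give $O$ any slot. If some arc is unused then, as there are no bridges, some path or cycle of unused arcs begins and ends at covered vertices. Insert it at the earlier of the slots of its ends, directed away from the corresponding end. The sequence remains reversible, and we repeat.
\end{proof}

The targets cut a reversible search of $Q$ into $k+1$ consecutive parts, which we call \emph{gaps} and number $0,\ldots,k$. If the Searcher goes forwards until the $j$th discovery and then goes backwards from the other end, she leaves exactly gap $j$ unsearched. Choosing $j$ uniformly gives $\E L=1/(k+1)$, and Jensen's inequality gives the lower bound in~\eqref{eq:known}. On the circle this bound is attained.

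\begin{theorem}[\citealp{LX22}]\label{thm:circle}
If $Q$ is a circle, then $V=p^{k/(k+1)}$, and it is optimal for the Hider to make all $k+1$ gaps equal.
\end{theorem}

\section{Networks without bridges}\label{sec:main}

This section is devoted to the proof of our main result.

\begin{theorem}\label{thm:main}
Suppose $Q$ has no bridges and is not a circle. There is a constant $c>0$, depending only on the rooted network $Q$, such that the following hold in the adaptive game for every $k\ge1$.
\begin{enumerate}
\item[(i)] If $O$ has degree at least $3$ and $p\ge e^{-c}$, then $V=U$, and the uniform strategy is the only optimal Hider strategy.
\item[(ii)] For every $p\in(0,1)$, whatever the degree of $O$,
\[
\bigl(1-2e^{-ck/(1+\theta)}\bigr)\,U\ \le\ V\ \le\ U .
\]
\end{enumerate}
\end{theorem}

Until Subsection~\ref{sec:deg2} we assume that $O$ has degree at least $3$. The letter $C$ denotes a constant that depends only on $Q$ and may change from line to line.

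\subsection{Arcs that can be searched together}

Two arcs are \emph{partners} if they form a block in a reversible sequence that contains all the arcs and whose other blocks are single arcs. The next lemma is where we use the degree of the root.

\begin{lemma}\label{lem:partners}
The graph whose vertices are the arcs of $Q$ and whose edges join partners is connected and has at least two vertices.
\end{lemma}

\begin{proof}
Subdivide each arc $A$ at its midpoint $m_A$. Let $d(X)$ be the number of edges leaving a set $X$ of vertices in the resulting graph. Since there are no bridges, $d(X)\ge2$ whenever $X$ is nonempty and $O\notin X$. Call such a set \emph{tight} if $d(X)=2$.

Each midpoint forms a tight set. If two tight sets $X,Y$ intersect, then $d(X\cup Y)\le d(X)+d(Y)-d(X\cap Y)\le2$, so the maximal tight sets are disjoint. No tight set contains every midpoint, because $O$ has degree at least $3$. It is therefore enough to show that $A$ and $B$ are partners whenever $m_A$ and $m_B$ lie in different maximal tight sets.

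In this case Menger's theorem gives three edge-disjoint paths from $O$ to $\{m_A,m_B\}$, each stopped on its first arrival. Midpoints have degree $2$, so we may suppose that $P_1,P_2$ end at $m_A$ and $P_3$ ends at $m_B$. Let $X$ be the vertex set of $P_1\cup P_2$, and delete the edges of $P_1\cup P_2$. There are still two edge-disjoint paths from $m_B$ to $X$, obtained by stopping two edge-disjoint paths to $O$ when they first meet $X$.

Regard $P_3$ as a unit flow from $m_B$, with every vertex of $X$ a sink, and augment it. An augmentation does not reduce the flow absorbed by any sink. We obtain edge-disjoint paths $P_3'$ from $m_B$ to $O$ and $P_4$ from $m_B$ to some $w\in X$. We may suppose $w\in P_1$. It is a vertex of $Q$, as the midpoints in $X$ have become isolated.

Now list the whole arcs of $P_1$ directed away from $O$, those of $P_4$ directed away from $w$, the block $\{A,B\}$, and the whole arcs of $P_2$ and $P_3'$ directed towards $O$. Direct $A$ from $P_1$ to $P_2$, and $B$ from $P_4$ to $P_3'$. This sequence is reversible, and Lemma~\ref{lem:ears} completes it.
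\end{proof}

\subsection{A first Searcher strategy}

Let $\ell$ be the length of the shortest arc, and put $h=\ell/(8k)$. Divide each arc into $k$ equal \emph{cells}. Let $N$ be the number of ordered pairs $(A,B)$ of partners, and fix a reversible sequence for each. Given such a pair, a parity $\eta\in\{0,1\}$ and an offset $y\in[0,\lambda(B)/2]$, we define an adaptive search called the \emph{guide}.
\begin{enumerate}
\item Search the arcs before the block $\{A,B\}$, and then the initial segment of $B$ of length $y$.
\item Search $A$. Pause at the beginning of each cell, and at the $i$th target of $A$ whenever $i\equiv\eta\pmod2$. At each pause, search the next segment of $B$ of length $h$, called a \emph{slice}.
\item Search the rest of $B$, and then the arcs after the block.
\end{enumerate}
The guide can be run against any set of at most $k$ targets, since the slices have total length at most $2kh=\ell/4$. Its discoveries cut the run into gaps, whose lengths we denote by $g_0,g_1,\ldots$.

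The current plan of the guide is what it would do if it found no more targets. This plan only interleaves $A$ and $B$, so it can always be followed backwards. The guide is \emph{quiet} if the number of targets found so far in $A$ is congruent to $\eta$. When it is quiet, the next discovery does not change its plan.

In the strategy $s_0$, the Searcher chooses $(A,B)$, $\eta$, $y$ and $j\in\{0,\ldots,k\}$ uniformly at random, and tosses a fair coin. We count the start of the search as discovery $0$.
\begin{itemize}
\item Suppose the coin shows heads, $j\ge1$, and the guide is quiet after discovery $j-1$. Then she follows the guide until that discovery, follows its plan backwards until only one target is missing, and then resumes the plan forwards.
\item Otherwise she follows the guide until discovery $j$, and then follows its plan backwards.
\end{itemize}
In both cases she leaves gap $j$ unsearched. In the first case this is because discovery $j$ would not have changed the plan.

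The payoff is $p(1+\theta f(L))$, where $f(s)=(e^{\theta s}-1)/\theta$. Fix $\delta\in(0,1]$ with $\theta\delta\le1/2$. Let $f_\delta$ agree with $f$ on $[0,\delta]$ and continue along the tangent line, so that $f_\delta\le f$. Write
\[
f_\delta(s)=s+\chi(s),\qquad \kappa=2\theta\delta .
\]
Then $\chi$ is convex, $\chi(0)=0$ and $0\le\chi'\le\kappa$. Also $\chi''\le2\theta$ on $(0,\delta)$ and $\chi''=0$ beyond $\delta$.

Define the \emph{score} of a strategy against $H$ to be $(k+1)\E f_\delta(L)$. The gaps have total length $1$, so the score of $s_0$ is $1+R(H)$, where
\[
R(H)=\E\sum_j\chi(g_j)
\]
and the expectation is over the choice of guide. We use the same formula to define $R$ for sets of $k-1$ targets. Our aim is to make the score independent of $H$.

\subsection{Sharing the error among the targets}

Let $H'$ be a set of $k-1$ targets, and write $H'+x$ for $H'\cup\{x\}$. Let $g(x)$ be the length of the gap containing $x$ when the guide is run against $H'$. We disregard the null sets on which targets coincide or lie at the end of a cell or slice.

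\begin{lemma}\label{lem:sens}
The following estimates hold.
\begin{enumerate}
\item[(a)] The function $x\mapsto R(H'+x)$ has total variation at most $C\kappa/k$ on each cell.
\item[(b)] $|R(H'+x)-R(H')|\le2\theta\,\E\min\{g(x),\delta\}^2+C\kappa/k$.
\item[(c)] If $n$ of the points of $H'$ are independent and uniform, and the others are fixed, then $\E g(x)^2\le C/(n+1)^2$ for each $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the guide and move $x$ across a cell. If $x\notin A$, only its own discovery time changes, and it changes monotonically. The total change is at most $C/k$. For $x\in B$, this is because a cell meets at most $8/\ell+2$ slices, and each slice is followed by at most one cell of $A$. The sum $\sum_j\chi(g_j)$ is $\kappa$-Lipschitz in any one discovery time, so the claim follows.

If $x\in A$, then $x$ and the targets in its slice, if it has one, move together in time. Only two gaps change, at unit rate. When $x$ passes another target of $A$, the two simply exchange roles, so there is no jump. The variation is at most $\kappa/k$.

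(b) Splitting a gap into parts of lengths $u$ and $v$ reduces the sum by
\begin{equation}\label{eq:split}
\chi(u+v)-\chi(u)-\chi(v)=\int_0^u\!\!\int_0^v\chi''(s+t)\,dt\,ds\ \le\ 2\theta\min\{u+v,\delta\}^2 .
\end{equation}
Fix $(A,B)$. If $x\notin A$, this is the only effect of adding $x$.

Suppose $x\in A$. Cut the run against $H'$ at the moment it passes $x$. Let $X(y,\eta)$ and $Y(y,\eta)$ be the sums of $\chi$ over the gaps before and after the cut. The effect of the cut is again bounded by~\eqref{eq:split}.

In the run against $H'+x$, the sum before $x$ is $X(y,\eta)$. The later targets of $A$ have their indices increased by one. Moreover, for every $r\ge0$,
\[
\#\{1\le i\le r+1:i\equiv\eta\}=\#\{1\le i\le r:i\equiv1-\eta\}+\eta .
\]
So after $x$ and its slice, if it has one, this run coincides with the part after $x$ of the run against $H'$ with parameters $(y+\eta h,1-\eta)$. The slightly larger offset still leaves room for all the slices. The sum after $x$ is therefore within $\kappa h$ of $Y(y+\eta h,1-\eta)$. Since $0\le Y\le\kappa$, and $y$ and $\eta$ are uniform,
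\[
|\E Y(y+\eta h,1-\eta)-\E Y(y,\eta)|\le2\kappa h/\lambda(B)\le C\kappa/k .
\]

(c) Fix the guide, and let $y^+\in B$ be the end of the last slice. Call $x$, the points $y$ and $y^+$ of $B$, and the vertices of $Q$ \emph{anchors}. Let $w$ be the greatest length of a target-free segment of an arc with an anchor at one end.

A fixed segment of length $s$ misses the $n$ random points with probability $(1-s)^n$. The same upper bound holds for a segment of $B$ ending at $y^+$. Indeed, $y^+$ depends only on the points in $A$, and given these, the other random points are uniform on $Q\setminus A$. Thus $\Pr(w>s)\le C(1-s)^n$, and $\E w^2\le C/(n+1)^2$.

Divide the run into stages, namely Step 2 and the individual arcs or segments of Steps 1 and~3. If the gap containing $x$ meets a stage, the intersection contains $x$ or reaches an end of the stage. Outside Step 2, it therefore has length at most $2w$. Within Step 2 it consists, apart from a length $C/k$ at each end, of whole cells of $A$ alternating with slices. Its parts in $A$ and in $B$ then have comparable lengths, up to an additive $C/k$. One of these parts contains or ends at an anchor, and so has length at most $2w$. Hence $g(x)\le C(w+1/k)$. The result follows because $n+1\le k$.
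\end{proof}

The points of $H'$ divide the cells into intervals that we call \emph{pieces}. For a function $\xi$ on $Q$, considered up to null sets, let
\[
\|\xi\|=\max_{\text{pieces }I}\Bigl(\sup_I|\xi|+\operatorname{var}_I\xi\Bigr),
\]
where $\operatorname{var}_I$ is the total variation on $I$. This norm depends on $H'$.

\begin{lemma}\label{lem:share}
There is a function $\psi(x;H')$ such that $\int_Q\psi(x;H')\,d\lambda(x)=0$, $\|\psi(\cdot\,;H')\|\le C\kappa/k$, and
\[
R(H)-\int_{Q^k}R\,d\lambda^k=\sum_{x\in H}\psi(x;H\setminus\{x\}).
\]
\end{lemma}

\begin{proof}
Obtain $H'_n$ from $H'$ by replacing a uniformly random subset of $n$ points by independent uniform points. Put
\begin{equation}\label{eq:psi}
\psi(x;H')=\frac1k\sum_{n=0}^{k-1}\E\Bigl[R(H'_n+x)-\int_QR(H'_n+z)\,d\lambda(z)\Bigr].
\end{equation}
This has integral zero. Let $R_n(H)$ be the expectation of $R$ after a random $n$ points of $H$ are replaced. On summing~\eqref{eq:psi} over $x\in H$, with $H'=H\setminus\{x\}$, the terms with index $n$ give $R_n(H)-R_{n+1}(H)$. These telescope to the stated identity.

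The variation of $\psi$ on a piece is bounded by Lemma~\ref{lem:sens}(a). Subtracting $R(H'_n)$ from both terms in~\eqref{eq:psi} and using parts (b) and (c), we get
\[
\sup|\psi|\le\frac Ck\sum_{n=0}^{k-1}\Bigl(\theta\min\Bigl\{\delta^2,\frac1{(n+1)^2}\Bigr\}+\frac\kappa k\Bigr)\le\frac{C\kappa}k .\qedhere
\]
\end{proof}

\subsection{Searching for the last target}

When only one target $x$ is missing, the Searcher knows the set $H'$ of the others, and so she knows the function $\psi(\cdot\,;H')$. We now show that she can cancel it.

\begin{lemma}\label{lem:last}
There is a constant $c_1>0$, depending only on $Q$, with the following property. Suppose $\kappa\le c_1$, fix $H'$, and let $\xi$ have integral zero and $\|\xi\|\le c_1/k$. By changing only what $s_0$ does after finding exactly the targets of $H'$, the Searcher can add $\xi(x)$ to her score against $H'+x$, for almost every $x$. Given $x$ and the random choices of $s_0$, the change leaves $L$ unaltered with probability at least $1/2$.
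\end{lemma}

\begin{proof}
\textbf{The available changes.} Fix partners $(A,B)$. Let $Z$ be the set of $z\in[\lambda(B)/4,\lambda(B)/2]$ for which the segment $J_z=[z,z+h]$ of $B$ misses $H'$. Then
\[
\lambda(Z)\ge\lambda(B)/4-kh\ge\lambda(B)/8 .
\]
Let $\rho_B$ be the average of $\mathbf 1_{J_z}/h$ over $z\in Z$. This is a probability density on $B$. It is bounded by $C$ and is $Ck$-Lipschitz, so $\|\rho_B\|\le C$.

Let $I$ be a piece of $A$. Take $\eta$ congruent to the number of targets of $H'$ in $A$ up to and including the start of $I$. In the run against $H'$, the guide is quiet on $I$, and a slice $J_z$ immediately precedes $I$. Here $z=y+nh$, where $n\le2k$ does not depend on $y$. So the probability that the Searcher chooses this pair and this parity, and that $z\in Z$, is
\[
q=\frac{\lambda(Z)}{N\lambda(B)}\ge\frac1{8N}.
\]
On this event $z$ is uniform on $Z$, and $J_z$ and $I$ lie in one gap, say gap $m$, throughout which the guide is quiet.

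Suppose $x$ lies in this gap. If $j=m$ and the coin shows tails, then $s_0$ finds all of $H'$ and goes on to sweep the gap backwards. If $j=m+1$ and the coin shows heads, it finds all of $H'$ and goes on to sweep the gap forwards. Each of these choices has probability $1/(2(k+1))$.

Identify $I$ with $[0,\lambda(I)]$. By a \emph{swap at $u$}, we mean moving the segment $[0,u]$ of $I$ in front of $J_z$ in the forward order of the gap. This is another interleaving of $A$ and $B$, so it is permitted in either sweep. In the forward sweep it adds
\begin{equation}\label{eq:swap}
h\,\mathbf 1_{[0,u]}(x)-u\,\mathbf 1_{J_z}(x)
\end{equation}
to $L$, and in the backward sweep it subtracts the same amount. Swaps for different pieces rearrange disjoint parts of the order, so they can be made independently.

\medskip\noindent\textbf{Changing the expectation of $L$.} Let $\zeta$ be a function on $A$ with finite norm. On each piece $I$, write $\zeta(x)=\mu_I([x,\lambda(I)])$, where the signed measure $\mu_I=\mu_I^+-\mu_I^-$ has total variation at most $\|\zeta\|$. On the event above, let the Searcher swap at a point $u$ drawn from $2\mu_I^+/(qh)$ in the forward sweep, and from $2\mu_I^-/(qh)$ in the backward sweep. These measures have mass at most $Ck\|\zeta\|$, and with the remaining probability she makes no swap. Since $\int u\,d\mu_I(u)=\int_I\zeta$, it follows from~\eqref{eq:swap} that she adds
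\[
\zeta\,\mathbf 1_A-\Bigl(\int_A\zeta\,d\lambda\Bigr)\rho_B
\]
to $(k+1)\E L$.

By Lemma~\ref{lem:partners}, the graph of partners has a spanning tree. Root it, and treat the arcs from the leaves upwards. For each arc $A$, let $B$ be its parent, and let $\zeta$ be $\xi$ minus whatever has already been added on $A$. Each $\zeta$ has norm at most $C\|\xi\|$. On the final arc, $\zeta$ has integral zero, so any partner may be used and nothing is added to it. In this way she adds exactly $\xi$ to $(k+1)\E L$, with swap probabilities at most $Ck\|\xi\|$.

\medskip\noindent\textbf{Changing the score.} Let $\xi-\xi_1$ be the amount that these swaps add to the score, so that $-\xi_1$ is the contribution of $\chi$. A swap rearranges the values of $L$ while preserving measure, so $\xi_1$ has integral zero. We claim that
\begin{equation}\label{eq:contract}
\|\xi_1\|\le C\kappa\|\xi\| .
\end{equation}
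The swaps for a piece $I$ enter the score with total weight at most $C\|\xi\|/h$. On $I$, each contributes $\mathbf 1_{[0,u]}\,(\chi(L\pm h)-\chi(L))$. As $\chi$ is convex and $L$ is monotone on $I$, this function has supremum and variation at most $C\kappa h$. These terms therefore satisfy~\eqref{eq:contract}.

On the slice, each swap contributes $\mathbf 1_{J_z}(\chi(L\mp u)-\chi(L))$, whose supremum and variation are at most $C\kappa\lambda(I)$. A given piece of $B$ meets $J_z$ with probability at most $C/k$, since $z$ is uniform on $Z$. Summing over $I$, the contribution to the norm is at most
\[
\sum_I\frac{C\|\xi\|}{h}\cdot\kappa\lambda(I)\cdot\frac1k\le C\kappa\|\xi\| .
\]
This proves~\eqref{eq:contract}.

If $c_1$ is small, then $\|\xi_1\|\le\|\xi\|/2$. Apply the same construction to $\xi_1$, obtaining a remainder $\xi_2$, and continue. The change in the score is linear in the measures from which the swaps are drawn. Adding the measures from all the rounds therefore adds $\sum_{i\ge0}(\xi_i-\xi_{i+1})=\xi$ to the score, where $\xi_0=\xi$. For each piece and sweep their total mass is at most $Ck\|\xi\|$, which is at most $1/2$ if $c_1$ is small. Only the swaps for one piece can affect a given $x$, which proves the last assertion.
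\end{proof}

\subsection{Roots of degree at least three}\label{sec:deg3}

We can now prove Theorem~\ref{thm:main} under our standing assumption on $O$. Suppose $\theta\delta\le c$, where $c$ is small enough that $\kappa\le c_1$ and $\|\psi\|\le c_1/(2k)$. For every $H'$, apply Lemma~\ref{lem:last} with $\xi=-\psi(\cdot\,;H')$. The construction depends measurably on $H'$.

Each run has only one last target, so the changes made for different sets $H'$ do not interact, and their effects add. By Lemma~\ref{lem:share}, the score against almost every $H$ is
\[
1+R(H)-\sum_{x\in H}\psi(x;H\setminus\{x\})=1+\int_{Q^k}R\,d\lambda^k .
\]
Averaging over $H$ and using Lemma~\ref{lem:uniform}, we see that this constant equals $(k+1)\E f_\delta(L^*)$. Since $f\ge f_\delta$, Lemma~\ref{lem:ae} gives
\begin{equation}\label{eq:lower}
V\ge p\bigl(1+\theta\,\E f_\delta(L^*)\bigr).
\end{equation}

For part (i), we have $\theta\le c$ and may take $\delta=1$. The right-hand side of~\eqref{eq:lower} is then $U$.

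To prove uniqueness, let $\nu$ be any other Hider strategy, regarded as a symmetric probability measure on $Q^k$. There is a symmetric Lipschitz function $F$ with $\int F\,d\lambda^k=0$ and $\int F\,d\nu>0$. Applying~\eqref{eq:psi} to $F$ in place of $R$ gives a decomposition $\psi_F$ of $F$, whose norm is bounded uniformly in $H'$. For small $\gamma>0$, the Searcher can apply Lemma~\ref{lem:last} with $\xi=-\psi+\gamma\psi_F$. Her payoff is then $U+p\theta\gamma F(H)$ for almost every $H$. By Lemma~\ref{lem:ae} she can obtain more than $U$ against $\nu$.

For part (ii), take $\delta=c/(1+\theta)$. The right-hand side of~\eqref{eq:lower} falls short of $U$ by at most $p\,\E[e^{\theta L^*}\mathbf 1_{L^*>\delta}]$. The event $L^*>\delta$ has probability $(1-\delta)^k$, and given this event, $L^*-\delta$ is distributed as $(1-\delta)L^*$. The shortfall is therefore at most
\[
e^{\theta\delta}(1-\delta)^kU\le2e^{-\delta k}U .
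\]

\subsection{Roots of degree two}\label{sec:deg2}

It remains to prove part (ii) when $O$ has degree $2$. It is enough to establish~\eqref{eq:lower} for $\delta=c/(1+\theta)$. The idea is that the root effectively has higher degree once the Searcher has passed a junction.

Suppress all vertices of degree $2$ other than $O$, and use Lemma~\ref{lem:ears} to fix a reversible sequence $\pi$ of all the arcs, one to a block. Its first and last arcs, $P^+$ and $P^-$, are the two arcs at $O$. There are other arcs, since $Q$ is not a circle. Let $D^+$ be the first third of the second arc of $\pi$, and let $D^-$ be the last third of the penultimate arc. Subdivide $Q$ so that $D^+$ and $D^-$ are arcs, and define $\ell$ after this subdivision.

Obtain $Q^\pm$ by contracting $P^\pm\cup D^\pm$ into the root. Both networks are bridgeless with root of degree at least $3$, so Lemma~\ref{lem:partners} applies to them. Every arc of $Q$ belongs to at least one of them, and they have an arc in common. So the union of their graphs of partners is connected. Let $N$ now count the ordered pairs in both networks. By reversing sequences if necessary, we may assume that the arc that continues $D^\pm$ is directed away from $D^\pm$ in every sequence chosen for $Q^\pm$.

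For a pair from $Q^+$, the guide starts by following $\pi$. If it finds no target in $D^+$, it follows $\pi$ to the end. If it does find one, it becomes \emph{active}. It then finishes $D^+$ and continues as the earlier guide on $Q^+$. We call it quiet only if it is active and the parity condition holds. Pairs from $Q^-$ are treated in the same way, using the reverse of $\pi$.

Every plan can still be followed backwards. Before activation the plan is $\pi$. After activation both ends of $P^+$ have been searched, and by our choice of direction the backward search does not need to start from the far end of $D^+$.

If $H'$ meets both $D^+$ and $D^-$, the proofs of Lemma~\ref{lem:last}, of Lemma~\ref{lem:sens}(b) and of the bound $g(x)\le C(w+1/k)$ apply unchanged. For the other sets $H'$ we use $|R(H'+x)-R(H')|\le\kappa$. Lemma~\ref{lem:sens}(a) holds for all $H'$, since moving $x$ within a cell does not affect activation. The set $H'_n$ misses $D^+$ or $D^-$ with probability at most $2(1-\ell)^n$, and this is summable in $n$. So Lemma~\ref{lem:share} also remains true.

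Let the Searcher cancel $\psi(\cdot\,;H')$ only when $H'$ meets both $D^+$ and $D^-$. If $H$ has at least two points in each of these arcs, her score is $(k+1)\E f_\delta(L^*)$, as before. Otherwise it falls short of this by at most $k\sup|\psi|\le C\theta\delta$.

In the second case, however, $D^+$ or $D^-$ contains a target-free segment of length $\ell/2$. With probability at least $1/(2N(k+1))$, she chooses a guide that searches this arc without interruption, chooses the gap containing this segment, and leaves $L$ unaltered. Since $f''\ge\theta$, for $\delta\le\ell/4$ this gives
\[
(k+1)\,\E[f(L)-f_\delta(L)]\ \ge\ \frac1{2N}\cdot\frac\theta2\Bigl(\frac\ell4\Bigr)^2 .
\]
If $c$ is small, this exceeds the shortfall. Hence $\E f(L)\ge\E f_\delta(L^*)$ for almost every $H$, and~\eqref{eq:lower} follows from Lemma~\ref{lem:ae}. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

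\section{When uniform hiding is not optimal}\label{sec:fail}

We now show that none of the hypotheses of Theorem~\ref{thm:main}(i) can be dropped, and that the exponential error in part (ii) cannot in general be improved. In the asymptotic statements, $Q$ and $p$ are fixed and $k\to\infty$.

\begin{theorem}\label{thm:converse}
The following hold in the adaptive game.
\begin{enumerate}
\item[(i)] If $Q$ has a bridge or $O$ has degree $2$, then $V<U$ for all $k\ge1$ and all $p\in(0,1)$.
\item[(ii)] If $Q$ has an arc of length $a$ with $e^{\theta a}>1+\theta$, then there is an $\varepsilon>0$ such that $U-V\ge\varepsilon^k$ for all large $k$.
\item[(iii)] If $Q$ is a circle, then $U-V=p\theta^2/(2k^2)+O(k^{-3})$. If the bridges of $Q$ have total length $b>0$, then $U-V=p\theta b/k+O(k^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a set $W$ of length $a$, not containing $O$, that can be entered only through two points. Suppose each of these points is interior to an arc and has just one side in $W$. Choose $\varepsilon>0$ so small that the segments of length $\varepsilon$ leading into $W$ from the two points are disjoint and contain no vertex.

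Let $E$ be the event that all the targets lie in these two segments, and that the greatest depths of a target in the two segments sum to at most $\varepsilon$. An empty segment has depth $0$. Under the uniform strategy, each of the $k+1$ possible numbers of targets in the first segment contributes $\varepsilon^k$ to the probability of $E$. So $\Pr(E)=(k+1)\varepsilon^k$.

For any Searcher strategy, the argument of Lemma~\ref{lem:uniform} shows that, with probability $\varepsilon^k$, all the targets lie in the first length $\varepsilon$ of $W$ that she searches. This event is contained in $E$, and on it $L\ge a-\varepsilon$. Therefore
\[
\E[p^T\mathbf 1_E]\ge\varepsilon^kp\,\bigl(k+e^{\theta(a-\varepsilon)}\bigr).
\]
Let the Hider use the uniform strategy conditioned on the complement of $E$. The payoff is then $(U-\E[p^T\mathbf 1_E])/(1-\Pr(E))$. Together with $V\le U$, this gives
\begin{equation}\label{eq:pocket}
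U-V\ \ge\ \varepsilon^k\Bigl(p\bigl(k+e^{\theta(a-\varepsilon)}\bigr)-(k+1)U\Bigr).
\end{equation}

(i) If $O$ has degree $2$, let $W$ be the complement of a small neighborhood of $O$. Then $a-\varepsilon$ can be made arbitrarily close to $1$. Since $\E L^*=1/(k+1)$, strict convexity gives $(k+1)U<p(k+e^\theta)$. So the right-hand side of~\eqref{eq:pocket} can be made positive.

If $Q$ has a bridge of length $\beta$, let the Hider draw uniform targets and then move each target at depth $s$ on the bridge to depth $(s+\beta)/2$. A search for the moved targets is also an adaptive search for the original ones, and it finds the original ones no later. With probability $(\beta/2)^k$, all the original targets lie in the first half of the bridge, and the move delays the Searcher by at least $\beta/4$. Hence $U-V\ge(\beta/2)^kp\,(e^{\theta\beta/4}-1)>0$.

(ii) We have $U=p(1+\theta/(k+1)+O(k^{-2}))$. So the bracket in~\eqref{eq:pocket} tends to $p(e^{\theta(a-\varepsilon)}-1-\theta)$. This is positive if $W$ is almost all of the given arc and $\varepsilon$ is small. The stated bound follows with any smaller $\varepsilon$.

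(iii) The first statement follows from Theorem~\ref{thm:circle} by expanding $\E e^{\theta L^*}-e^{\theta\E L^*}$, since $L^*$ has variance $k^{-2}+O(k^{-3})$.

For the second, suppose there are $r$ bridges. If $b=1$, the Hider can occupy every leaf when $k$ is large, so $V=p$ and the claim follows. Otherwise let him place one target at the far end of each bridge, and the other $k-r$ uniformly off the bridges. Every bridge must then be searched, so $\Pr(L>(1-b)s)\le(1-s)^{k-r}$. This gives $V\le p(1+\theta(1-b)/k+O(k^{-2}))$.

The Searcher can contract the bridges and use the strategy of Section~\ref{sec:prelim} on the resulting bridgeless network, searching each bridge as soon as she reaches it. This gives $V\ge pe^{\theta(1-b)/(k+1)}$, which agrees with the upper bound to the required order.
\end{proof}

A root of degree $1$ lies on a bridge. Theorems~\ref{thm:main} and~\ref{thm:converse} therefore give a complete classification. For any $k$, the uniform strategy is optimal for some $p\in(0,1)$ if and only if the network has no bridges and its root has degree at least three. They also show that, for fixed $p$ and all large $k$, any given bridgeless network other than the circle is strictly better for the Searcher than the circle.

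\section{Conclusion}\label{sec:conc}

We have solved the adaptive search and rescue game for any number of targets on every bridgeless network whose root has degree at least three, when the risk is below a threshold depending on the network. At any fixed risk, the same formula is exponentially accurate in the number of targets on every bridgeless network except the circle.

We have not tried to optimize the threshold, and the one given by our proof may be very close to $p=1$. For large $k$, inequality~\eqref{eq:pocket} shows that $V=U$ requires $e^{\theta a}\le1+\theta$ whenever two points cut off a length $a$ from the root. We do not know whether this condition is also sufficient on bridgeless networks. Our strategy also depends on the Searcher knowing where the other targets are when she looks for the last one, so the non-adaptive game on a general network will need a different method.

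\end{document}
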